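# Optimal Regret with a Polylogarithmic Effective Strategy Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Double oracle methods aim to play very large zero-sum games with few pure strategies. The main theorem of Dinh et al. gives regret $O(\sqrt{Tk\log k})$, where $k$ is the size of the *effective strategy set*, and leaves open the problem of bounding $k$. We solve this problem for a learner that replaces best responses by soft (logit) responses. In every game with $n$ rows, its regret is $O(\sqrt{T\min\{k,\log n\}})$ against any opponent, and $\mathbb E k=O(\log n\log T)$ on any fixed sequence of losses. The best earlier bound known to us at regret $O(\sqrt{T\log n})$ is $\mathbb E k=O(\sqrt{T\log n})$. More generally, for $n\ge\ln^2T$ and regret budgets $B$ from order $\sqrt{T\log n}$ up to $T/9$, we show that $\Theta(\log n\log(T/B))$ pure strategies are necessary and sufficient. No such bound is possible with best responses to past losses alone, or against a fully adaptive opponent.

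## 1 Introduction

Many games in economics and artificial intelligence have far more pure strategies than a player could build and deploy. Double Oracle (DO) [14] and Policy Space Response Oracles (PSRO) [12] therefore play from a small population, which an oracle enlarges on demand. Dinh et al. [5] made this approach no-regret. Their Online Single Oracle (OSO) has regret $O(\sqrt{Tk\log k})$ over $T$ rounds, where $k$ is the final population size. Its self-play version, Online Double Oracle, converges to a Nash equilibrium (NE).

This guarantee leaves two questions. **First**, how large is $k$? Dinh et al. report that it tracks the support size of an NE in experiments, and they pose a theoretical bound as future work [5, Remark 1]. In the worst case OSO has $k=T$ and linear regret. **Second**, how many pure strategies does no-regret play require? Lazy algorithms [8, 11] attain regret $B$ with $O((T/B)\log n)$ switches, and hence with that many strategies. This count is optimal for switches [1]. However, a player can reweight strategies it already owns without enlarging its population.

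| Method | Access to the strategies | Regret | Bound on $\mathbb Ek$ |
|---|---|---|---|
| Multiplicative weights [7] | all losses | $\sqrt{T\log n}$ | $n$ |
| Lazy algorithms [8, 11] | soft or perturbed responses | $\sqrt{T\log n}$ (expected) | $\sqrt{T\log n}$ |
| Few leading experts [9] | best responses | $\sqrt{Tk}$ (leading term) | $\min\{n,T\}$ |
| OSO [5] | best responses | $\sqrt{Tk\log k}$ | $\min\{n,T\}$ |
| **This paper** | soft and best responses | $\sqrt{T\min\{k,\log n\}}$ | $\log n\log T$ |

*Table 1: Guarantees up to constant factors. The last column refers to fixed loss sequences.*

In this paper we reduce the factor $T/B$ to $\log(T/B)$ and prove that this is optimal. Our algorithm, *Soft Single Oracle* (SSO), rests on one observation. Whenever the exponential-weights distribution moves far enough to call for new strategies, a constant number of samples lets the learner *profit* from the movement. The profit pays for a higher temperature, which makes the distribution harder to move again.

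The result makes no assumption on the rank or the equilibria of the game. It does use a different oracle from OSO, and its bound on $k$ concerns fixed loss sequences. Section 5 shows that OSO's form of access cannot suffice and that the restriction on the opponent cannot be dropped.

## 2 Related Work

Among population methods, DO can need exponentially many iterations [17]. Virtual Double Oracle [16] obtains regret $O(\sqrt{Tk})$ against the discovered strategies under a condition on insertion costs, without bounding $k$. Assos et al. [2] bound the iterations of a DO variant by dimensions of the game, and Hazan and Koren [10] determine the time complexity of learning with a best-response oracle.

In online learning, Gofer et al. [9] bound regret by the number of experts that ever lead. The warm-up in Section 4.2 is a version of their result. The closest work to our main theorem is Follow the Lazy Leader [11] and the Shrinking Dartboard [8]. Memory-bounded algorithms, such as [15], also keep sampled pools. They limit the experts stored at one time, whereas we count every strategy ever played.

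Several of our tools are borrowed. Sampling points under the graph of the weights comes from the dartboard of [8]. Adjusting the temperature to keep a potential bounded is in the spirit of NormalHedge [4]. Within a pool we use online gradient descent [18]. Our lower bound repeats the halving adversary of [13] on geometrically growing time scales.

## 3 Notations & Preliminaries

A game is a matrix $A\in[0,1]^{n\times m}$ of losses for the row player, whose pure strategies are the rows $\Pi=\{1,\dots,n\}$. We assume $n,m,T\ge2$. In round $t$ the players choose mixed strategies $\pi_t$ and $c_t$. As in [5], the row player does not know $A$ and receives the loss vector $\ell_t=Ac_t$. *Time $t$* means the moment after round $t$. We write

$$L_t=\sum_{u\le t}\ell_u,\qquad R_t=\sum_{u\le t}\langle\pi_u,\ell_u\rangle-\min_{a\in\Pi}L_t(a),\qquad k=\Big|\bigcup_{t\le T}\operatorname{supp}(\pi_t)\Big|.$$

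For OSO, this $k$ is the size of the effective strategy set of [5]. A loss sequence is *fixed* if it does not depend on the learner's random choices.

### 3.1 Online Single Oracle

OSO divides the rounds into time windows. In each window it runs multiplicative weights on its population and computes best responses to the window's average loss. A response outside the population is added to it and starts a new window.

### 3.2 Online Learning

At temperature $\sigma>0$, define

$$Z_t=\sum_{a\in\Pi}e^{-L_t(a)/\sigma},\qquad p_t(a)=\frac{e^{-L_t(a)/\sigma}}{Z_t}.$$

The Multiplicative Weights Update (MWU) plays $p_{t-1}$ in round $t$. With $\sigma=\sqrt{T/(8\ln n)}$, its regret over at most $T$ rounds is at most $\sqrt{T\ln n/2}$ [3, Theorem 2.2].

A **soft response oracle** returns $Z_t$ and independent samples from $p_t$. Given the loss vectors, it takes $O(n)$ time, as does a best response. For extensive-form games with losses given in sequence form, it can be implemented by dynamic programming on the game tree (see [6]).

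## 4 Soft Double Oracle

We first present SSO and the main theorem. We then add a warm-up that handles small $k$, and finally consider self-play.

### 4.1 Soft Single Oracle Algorithm

SSO also works in windows. Each window has a fixed temperature $\sigma$ and a constant number $K$ of slots for rows. The cumulative losses $L_t$ are never reset. In a window opened at time $t_0$, the algorithm monitors

$$\phi_t=\frac1\sigma\sum_{u=t_0+1}^{t}\Big(\langle\pi_u,\ell_u\rangle-\frac K\sigma\Big)+\ln\frac{Z_t}{Z_{t_0}}. \tag{1}$$

This compares the learner's loss with the growth of the soft minimum $-\sigma\ln Z_t$, after an allowance of $K/\sigma$ per round.

> **Algorithm 1: Soft Single Oracle**
>
> **Input:** horizon $T$, budget $B$, parameter $d$. Set $M=3600$, $K=20M$ and level $z=0$. Stop after round $T$.
>
> 1. If $z<-4d$, run a fresh MWU on $\Pi$ for all remaining rounds (the *fallback*).
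> 2. Otherwise open a window at the current time $t=t_0$. Set $\sigma=\frac{B}{4d}e^{z/(4d)}$, free all $K$ slots, and let $x$ be uniform on the slots.
> 3. Draw $M$ independent pairs $(a,y)$, with $a\sim p_t$ and $y$ uniform on $(0,p_t(a)]$. *Accept* a pair if $y>p_s(a)$ for all $t_0\le s<t$. The row of each accepted pair takes the next free slot, if one remains, and keeps it until the window closes.
> 4. Increase $t$ by one. Play the mixture $\pi_t$ that gives weight $x_i$ to the row in slot $i$. A free slot stands for the row in slot 1.
> 5. Let $g_i$ be the loss of slot $i$ minus $\frac12$. Replace $x$ by the Euclidean projection of $x-\frac8\sigma g$ onto the simplex.
> 6. If $\phi_t\le-1$, the window is *won*: set $z\leftarrow z+1$ and go to line 1. If $\phi_t\ge5$, it is *lost*: set $z\leftarrow z-48$ and go to line 1. Otherwise go to line 3.

All pairs drawn at time $t_0$ are accepted, so slot 1 is always occupied. Outside the fallback, a round uses $O(1)$ oracle samples and reads only the loss histories of sampled rows.

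**Theorem 1 (Regret and effective strategy set of SSO).** *Let $d\ge\max\{\ln n,12\}$ and $2000\sqrt{dT}\le B\le T$. Run Algorithm 1 on losses in $[0,1]^n$.*

*(a) Against every opponent, adaptive or not, $R_T\le B$ with probability one.*

*(b) On every fixed sequence, with probability at least $1-e^{-2d}$, each $\pi_t$ has support at most $K$ and*

$$k\le 8Kd\,\ln\frac{24T}{B}.$$

*Moreover, $\mathbb Ek\le 8Kd\ln(24T/B)+1$.*

(The complete proof is in Appendix A.)

*Proof sketch.* Say that a row is rising when its probability is at least 16 times its minimum so far in the window. Until rising rows have accumulated mass $1/2$, few pairs are accepted, and one of the initial samples is likely to keep $\phi_t$ below 5. Once they have, the slots are likely to hold a row $a$ that was admitted before its rise, and a row $b$ that did well until that rise began. Following $b$ and then $a$ wins the window.

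Windows are therefore rarely lost, and the temperature doubles every $O(d)$ windows. It starts at $B/(4d)$ and cannot exceed $2T/d$. ∎

**Remark 1 (The size of $k$).** Taking $d=\max\{\ln n,12\}$ and $B=2000\sqrt{dT}$ gives the minimax order of regret with $\mathbb Ek=O(\log n\log T)$. If this $B$ exceeds $T$, a single row meets the budget. The switching lower bound of [1] does not apply, since the weights $x$ may change in every round. We have not optimised the constants.

### 4.2 Considering Games with Small $k$

When $k$ is very small, the bound of OSO is below $\sqrt{T\log n}$. A short warm-up with best responses preserves this advantage.

**Theorem 2.** *There is a learner, using soft and best responses, for which*

$$R_T=O\big(\sqrt{T\min\{k,\log n\}}\big)$$

*with probability one against every opponent, and $\mathbb Ek=O(\log n\log T)$ on every fixed sequence.*

(The complete proof is in Appendix B.)

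**Remark 2.** The value of $k$ depends on the algorithm. For a comparison on the same sequence, one can instead run OSO for its first $\kappa=\lceil d\ln T\rceil$ windows and then start SSO as in Remark 1. This learner coincides with OSO whenever OSO uses at most $\kappa$ rows. Otherwise it has $\mathbb Ek=O(\kappa)$ and regret $O(\sqrt{T\kappa\log\kappa})$, by [5, Theorem 4] and Theorem 1. Up to constants, neither guarantee is then ever worse than that of OSO.

### 4.3 Self-Play

**Corollary 3 (Soft Double Oracle).** *Suppose both players use the learner of Theorem 2, and their effective strategy sets have sizes $k_1,k_2$. Then their average strategies form an $\epsilon_T$-NE with*

$$\epsilon_T=O\Big(\sqrt{\min\{k_1,\log n\}/T}+\sqrt{\min\{k_2,\log m\}/T}\Big).$$

*Proof.* The duality gap $\max_c\bar\pi^\top Ac-\min_\pi\pi^\top A\bar c$ equals the sum of the two regrets divided by $T$. ∎

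Losses in self-play are not fixed, so we claim no polylogarithmic bound on $k_1$ or $k_2$.

## 5 Lower Bounds

This section tests Theorem 1 against worst-case instances. We report no experiments.

**The size of $k$ is optimal.** The next bound holds even for learners that know $A$ and have unlimited computation.

**Theorem 4.** *Let $n\ge4$, $s=\lfloor\log_4n\rfloor$ and $s\le B\le T/9$. There is a $0/1$ game with $n$ rows, at most $2n$ columns and a pure NE, with the following property. Every learner with $\mathbb ER_T\le B$ on all fixed sequences has, on some fixed sequence,*

$$\mathbb Ek\ge\frac s6\,\min\Big\{2^s,\Big\lfloor\log_3\frac{T}{3B}\Big\rfloor\Big\}.$$

(The complete proof is in Appendix C.)

Let $n\ge\max\{4,\ln^2T\}$, $d=\max\{\ln n,12\}$ and $2000\sqrt{dT}\le B\le T/9$. Since $2^s\ge\sqrt n/2$, Theorems 1 and 4 match. The optimal worst-case value of $\mathbb Ek$ at regret $B$ is therefore

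$$\Theta\big(\log n\cdot\log(T/B)\big).$$

In particular, the existence of an NE with small support does not bound $k$ for any no-regret learner.

**Best responses alone do not suffice.** We use a variant of the familiar game of naming the larger number (compare [10, 17]).

**Proposition 5.** *There is a game with $n=T+1$ rows, and a fixed sequence, on which $R_T\ge T/2$ for every learner that plays only row 1 and best responses to convex combinations of past losses. On this sequence, OSO started from row 1 has $k=T$.*

*Proof.* Let $A_{a,j}=1$ for $a\le j$ and $A_{a,j}=a/(2n)$ for $a>j$. The opponent plays column $t$ in round $t$. On columns $1,\dots,t-1$, every row $a>t$ is strictly worse than row $t$. In round $t$ the learner therefore has only rows $a\le t$, and it loses 1, while row $n$ loses $1/2$. The unique best response to column $t$ is row $t+1$, so OSO adds a row after every round. ∎

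On the same instance, Theorem 2 gives regret $O(\sqrt{T\log T})$ with $\mathbb Ek=O(\log^2T)$.

**An adaptive opponent can force a large $k$.**

**Proposition 6.** *In the game whose columns are all vectors in $\{0,1\}^n$, an opponent who sees past play can force $k\ge\min\{n,T-R_T\}$.*

*Proof.* The opponent gives loss 1 to each row in the support of an earlier $\pi_u$, and loss 0 to all others. If $k<n$, some row has total loss 0. The learner loses 1 in each round in which it introduces no new row, so $R_T\ge T-k$. ∎

## 6 Conclusion

On any fixed sequence of losses in any game, the optimal order of regret is attainable with $O(\log n\log T)$ pure strategies in expectation. The trade-off between regret and the size of the effective strategy set is $\Theta(\log n\log(T/B))$ in the range stated above. Practical constants, and the exact trade-off for $n<\ln^2T$, remain open.

# Supplementary Material

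## A Soft Single Oracle

The hypotheses of Theorem 1 give $B^2\ge4\cdot10^6dT$, and hence $B\ge4\cdot10^6d$. Every window has $z\ge-4d$, so

$$\sigma\ge\frac{B}{4ed}\ge2. \tag{2}$$

At a fixed temperature, $e^{-1/\sigma}Z_{t-1}\le Z_t\le Z_{t-1}$. Therefore

$$p_t(a)\le e^{1/\sigma}p_{t-1}(a)\le2p_{t-1}(a),\qquad \phi_t\le\phi_{t-1}+\tfrac12. \tag{3}$$

In particular, $\phi_t\le6$ throughout each window, including its closing time.

### A.1 Tracking a row in a slot

**Lemma 1.** *Let $s\le t$ be times in one window. If row $a$ occupies a slot in rounds $s+1,\dots,t$, then*

$$\phi_t\le\phi_s+\frac18+\ln\frac{p_s(a)}{p_t(a)}.$$

*Proof.* Let $i$ be the slot and $\mathbf e_i$ the corresponding unit vector. Let $\eta=8/\sigma$, and write $x_u,g_u$ for the vectors used in round $u$. Projection onto the simplex is nonexpansive and $\|g_u\|^2\le K/4$, so

$$\|x_{u+1}-\mathbf e_i\|^2\le\|x_u-\mathbf e_i\|^2-2\eta\langle x_u-\mathbf e_i,g_u\rangle+\eta^2K/4.$$

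Here $\langle x_u-\mathbf e_i,g_u\rangle=\langle\pi_u,\ell_u\rangle-\ell_u(a)$. The simplex has squared diameter 2, so summing over $u$ gives

$$\sum_{u=s+1}^t\big(\langle\pi_u,\ell_u\rangle-\ell_u(a)\big)\le\frac\sigma8+\frac{K(t-s)}\sigma.$$

By (1) and the definition of $p_t$,

$$\phi_t-\phi_s+\ln\frac{p_t(a)}{p_s(a)}=\frac1\sigma\sum_{u=s+1}^t\Big(\langle\pi_u,\ell_u\rangle-\ell_u(a)-\frac K\sigma\Big)\le\frac18.\qquad∎$$

### A.2 Windows are rarely lost

**Lemma 2.** *On a fixed sequence, conditionally on everything that happened before a window opens, that window is lost with probability at most $e^{-26}$.*

*Proof.* The conditioning fixes $t_0$ and $\sigma$. Define $p_t$ at this temperature for all $t_0\le t\le T$, even past the end of the window. These distributions are deterministic. Likewise, imagine that the draws of line 3 are made at all these times.

Call row $a$ *rising at time $u$* if $p_u(a)\ge16\min_{t_0\le s\le u}p_s(a)$. Let $h_t(a)$ be the largest value of $p_u(a)$ over the times $u\le t$ at which $a$ is rising, or 0 if there is none. Let $\tau$ be the first time with $\sum_ah_\tau(a)\ge\frac12$, or $T+1$ if there is none. Then $\tau$ is deterministic and $\tau>t_0$.

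**Step 1: accepted pairs.** Give $\Pi\times(0,1]$ the product of counting measure and Lebesgue measure, written $|\cdot|$. Put

$$D_t=\{(a,y):0<y\le p_t(a)\},\qquad N_t=D_t\setminus\bigcup_{t_0\le s<t}D_s.$$

A pair drawn at time $t$ is uniform on $D_t$, which has measure 1. It is accepted exactly when it lies in $N_t$. The sets $N_t$ are disjoint.

For $u<\tau$, either $p_u(a)<16p_{t_0}(a)$ or $p_u(a)\le h_{\tau-1}(a)$. Hence

$$\sum_{t_0\le t<\tau}|N_t|=\sum_a\max_{t_0\le u<\tau}p_u(a)\le16.5.$$

The number of pairs accepted before time $\tau$ is thus a sum of independent indicators with mean at most $16.5M$. Let $E_0$ be the event that this number is at most $K=20M$. The multiplicative Chernoff bound with deviation $1/5$ gives $\Pr(E_0^c)\le e^{-0.22M}$. On $E_0$, every pair accepted before time $\tau$, while the window is open, receives a slot.

**Step 2: steady rows.** For $t_0\le t<\tau$, let

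$$S_t=\{a:\ a\text{ is not rising at time }t,\ \ p_t(a)\ge p_{t_0}(a)/4\}.$$

Rows rising at time $t$ have $p_t$-mass at most $\sum_ah_t(a)<\frac12$. Rows with $p_t(a)<p_{t_0}(a)/4$ have $p_t$-mass at most $\frac14$. So $p_t(S_t)\ge\frac14$. Each $a\in S_t$ satisfies $p_t(a)<16p_s(a)$ for all $s\in[t_0,t]$. It follows that

$$p_{t_0}(S_t)\ge\frac1{64},\qquad p_s(a)\ge\frac{p_{t_0}(a)}{64}\quad\text{for }a\in S_t,\ t_0\le s\le t. \tag{4}$$

Let $E_1$ be the event that some row drawn at time $t_0$ lies in $S_{\tau-1}$. By (4), $\Pr(E_1^c)\le e^{-M/64}$. On $E_1$, Lemma 1 and (4) give

$$\phi_t\le\tfrac18+\ln64<4.3$$

at every time $t<\tau$ in the window. By (3), the window is then not lost at any time up to and including $\tau$. This proves the lemma when $\tau=T+1$. Assume from now on that $\tau\le T$.

**Step 3: admitting a row before it rises.** Write $h=h_\tau$. For each $a$ with $h(a)>0$, fix a time $u_a\le\tau$ at which $a$ is rising and $p_{u_a}(a)=h(a)$. Let $s_a$ be the last time in $[t_0,u_a)$ with $p_{s_a}(a)\le h(a)/16$. Such a time exists because $a$ is rising at $u_a$. Since $p_{s_a+1}(a)>h(a)/16$, (3) gives

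$$\frac{h(a)}{32}\le p_{s_a}(a)\le\frac{h(a)}{16}. \tag{5}$$

Let $W=\{(a,y):0<y\le h(a)/32\}$, so that $|W|\ge1/64$. By (5), each $(a,y)\in W$ lies in $D_{s_a}$. It therefore lies in exactly one $N_t$, and this $t$ is at most $s_a$.

Split the $M$ draws at each time into a first and a second half. Let $E_2$ be the event that some accepted pair from a first half lies in $W$. Then

$$\Pr(E_2^c)=\prod_t\big(1-|W\cap N_t|\big)^{M/2}\le e^{-M|W|/2}\le e^{-M/128}.$$

On $E_2$, let $a$ be the row of the earliest such pair. It was accepted by time $s_a<\tau$.

Let $E_3$ be the event that some row $b$ in the second half of the draws at time $t_0$ lies in $S_{s_a}$. The row $a$ is determined by the first halves, so (4) gives $\Pr(E_3^c\mid E_2)\le e^{-M/128}$.

**Step 4: the window is won.** Suppose that $E_0,\dots,E_3$ all hold and that the window has not closed before time $u_a$. Apply Lemma 1 to $b$ between times $t_0$ and $s_a$, and to $a$ between times $s_a$ and $u_a$. Using $\phi_{t_0}=0$, the definition of $S_{s_a}$ and (5), we obtain

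$$\phi_{u_a}\le\Big(\frac18+\ln4\Big)+\Big(\frac18-\ln16\Big)<-1.$$

So the window closes by time $u_a\le\tau$, and by Step 2 it is not lost. The four events fail with total probability at most $4e^{-M/128}<e^{-26}$. ∎

### A.3 Paying for changes of temperature

For times $t$ up to the start of the fallback, let $\sigma_u$ be the temperature used in round $u$, and let $Q_t=\sum_{u\le t}K/\sigma_u$. By (2),

$$Q_t\le\frac{4eKdT}{B}\le\frac B4. \tag{6}$$

Define

$$\Psi_t(\sigma)=\sum_{u\le t}\langle\pi_u,\ell_u\rangle-Q_t+\sigma\ln\sum_ae^{-L_t(a)/\sigma}.$$

The last term is at least $-\min_aL_t(a)$, so (6) gives

$$\Psi_t(\sigma)\ge R_t-B/4. \tag{7}$$

Within a window of temperature $\sigma$, (1) says that $\Psi_t(\sigma)=\Psi_{t_0}(\sigma)+\sigma\phi_t$.

**Lemma 3.** *Against every opponent, if a window opens at time $t_0$ with temperature $\sigma$, then $\Psi_{t_0}(\sigma)+d\sigma\le B/2$.*

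*Proof.* For the first window, the left side is $\sigma\ln n+d\sigma\le2d\sigma=B/2$.

The derivative of $\Psi_t$ in $\sigma$ is the entropy of $p_t$ at that temperature, which lies in $[0,\ln n]$. So the map $\sigma\mapsto\Psi_t(\sigma)+d\sigma$ has derivative in $[d,2d]$.

Over a won window, $\Psi$ falls by at least $\sigma$. The temperature then rises by $\sigma(e^{1/(4d)}-1)\le\sigma/(2d)$, which adds at most $\sigma$ to the left side.

Over a lost window, $\Psi$ rises by at most $6\sigma$. The temperature then falls by $\sigma(1-e^{-12/d})\ge6\sigma/d$, where we used $d\ge12$. This removes at least $6\sigma$ from the left side.

The claim follows by induction. ∎

### A.4 Proof of Theorem 1

**Part (a).** At any time $t$ in a window, (7) and Lemma 3 give

$$R_t\le\frac B4+\frac B2-d\sigma+6\sigma\le\frac{3B}4.$$

Regret over two consecutive intervals is at most the sum of the regrets over each. The fallback therefore adds at most $\sqrt{T\ln n/2}\le B/4$.

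**Part (b).** Since $R_{t_0}\ge-T$, (7) and Lemma 3 give $d\sigma\le T+3B/4\le2T$. The level of every window therefore satisfies

$$z\le4d\ln(8T/B). \tag{8}$$

For $j\ge1$, put $X_j=-48$ if a $j$-th window exists and is lost, and $X_j=1$ otherwise. Let $z_j=X_1+\dots+X_j$, with $z_0=0$. If play continues after window $j$, the level at that moment is $z_j$. By Lemma 2,

$$\mathbb E\big[e^{-X_j/2}\mid X_1,\dots,X_{j-1}\big]\le e^{-1/2}+e^{-26}e^{24}<e^{-1/4}.$$

Thus $\exp(j/4-z_j/2)$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it stays below $e^{2d}$ with probability at least $1-e^{-2d}$. On this event,

$$z_j>j/2-4d\quad\text{for all }j\ge0.$$

In particular, the fallback is never used, and every $\pi_t$ has support at most $K$.

If $J$ windows are opened, applying (8) to $z_{J-1}$ gives

$$J<1+8d\ln(8eT/B)\le8d\ln(24T/B).$$

Each window plays at most $K$ rows, so $k\le8Kd\ln(24T/B)$. The complementary event contributes at most $ne^{-2d}\le1$ to $\mathbb Ek$. ∎

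## B Proof of Theorem 2

Let $d=\max\{\ln n,12\}$. The warm-up has phases with parameters $\kappa=1,2,4,\dots$, ending with the first power of two that is at least $d$.

A phase starts with the pool $\{1\}$ and measures cumulative losses $L$ from its own beginning. It plays the rows of the pool with weights proportional to $e^{-\eta L(a)}$, where $\eta=\sqrt{\kappa/T}$. After each round, if the pool contains no minimiser of $L$ over $\Pi$, the minimiser of smallest index is inserted. The phase ends at its $\kappa$-th insertion.

Before each round the pool contains a minimiser. An inserted row therefore has cumulative loss at least the pool's minimum minus 1. So an insertion multiplies the pool's total weight by at most $1+e^\eta\le2e^\eta$. By Hoeffding's lemma, round $t$ multiplies the total weight by at most $\exp(-\eta\langle\pi_t,\ell_t\rangle+\eta^2/8)$.

The total weight starts at 1 and ends at no less than $\exp(-\eta\min_aL(a))$. For $\kappa\le T$, the regret of the phase is thus at most

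$$\frac{\kappa\ln2}\eta+\kappa+\frac{\eta T}8\le2\sqrt{\kappa T}.$$

For $\kappa>T$ the bound $2\sqrt{\kappa T}$ is trivial.

A completed phase has played $\kappa$ distinct rows. The last phase started therefore has $\kappa\le2\min\{k,d\}$. Summing a geometric series, the warm-up has regret at most $10\sqrt{T\min\{k,d\}}$, and it plays at most $4d$ rows.

If all phases are completed, then $k\ge d$. For the remaining rounds the learner starts SSO afresh, with horizon $T$ and $B=2000\sqrt{dT}$. If $B>T$, it plays row 1 instead. By Theorem 1(a), applied to the remaining losses padded with zeros, this adds regret at most $B=2000\sqrt{T\min\{k,d\}}$.

On a fixed sequence the warm-up is deterministic, so the remaining losses also form a fixed sequence. Theorem 1(b) gives $\mathbb Ek=O(d\log T)$. Finally, $d=O(\log n)$. ∎

## C Proof of Theorem 4

**The game.** Label the rows by strings in $\{0,1\}^{2s}$, using every string at least once. For each string $w$ of length at most $2s$, include a column with loss 0 on the rows whose label begins with $w$, and loss 1 on all others. The empty string gives the zero column. Also include the all-ones column, which forms a pure NE with any row. There are $2\cdot4^s\le2n$ columns.

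**The sequence.** Put

$$q=\min\{2^s,\lfloor\log_3(T/(3B))\rfloor\},\qquad b=\lceil B/s\rceil,$$

so that $B\le sb\le2B$. Draw independent uniform strings $w^1,\dots,w^q\in\{0,1\}^{2s}$.

There are $q$ stages, each of $s$ blocks. Block $(j,i)$, the $i$-th block of stage $j$, lasts $3^jb$ rounds. In it the opponent plays the column given by the first $s+i$ bits of $w^j$. The stages take at most $\frac32sb\,3^q\le T$ rounds, and the zero column fills the rest.

Call a row *alive* in a block if its loss there is 0. Call a block *covered* if an alive row receives positive probability in one of its rounds.

**Half of the blocks must be covered.** Let $U_j$ be the number of uncovered blocks in stage $j$. Consider the sequence in which every round after stage $j$ uses the zero column. This change does not affect play up to the end of stage $j$.

On the modified sequence the learner loses at least $3^jb\,U_j$, whereas a row labelled $w^j$ loses at most $sb\sum_{r=1}^{j-1}3^r$. Averaging the regret guarantee over the strings gives

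$$3^jb\;\mathbb EU_j\le B+sb\sum_{r=1}^{j-1}3^r\le sb\sum_{r=0}^{j-1}3^r\le\frac{sb\,3^j}2.$$

So $\mathbb EU_j\le s/2$, and the expected number of covered blocks is at least $sq/2$.

**Each row covers few blocks.** Consider the event that row $a$ first receives positive probability during block $(j,i)$. It is determined by the learner's randomness, the strings $w^1,\dots,w^{j-1}$ and the first $s+i$ bits of $w^j$.

Conditionally on these, $a$ is alive in block $(j,i+r)$ with probability at most $2^{-r}$, for $r\ge0$. It is alive in a block $(j',i')$ with $j'>j$ with probability $2^{-s-i'}$. The conditional expected number of blocks that it covers is therefore at most $2+q2^{-s}\le3$.

Summing over all rows $a$ and blocks $(j,i)$, the expected number of covered blocks is at most $3\,\mathbb Ek$. Hence $\mathbb Ek\ge sq/6$ on average over the strings, and so also for some fixed choice of them. ∎
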